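# Three Blocks Suffice: A Short Proof of the Statistical and Approximation Theory for Transformers on Low-dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Havrilla and Liao showed that transformers with ReLU attention learn $\beta$-Hölder functions on a $d$-dimensional manifold with squared error $\tilde O(n^{-2\beta/(2\beta+d)})$. We give a short proof of this theorem and of the approximation theorem behind it, using their architecture, embedding and decoder. The target is approximated by a maximum of paraboloids, and the maximum is found by counting the thresholds it exceeds. Three transformer blocks evaluate the resulting formula exactly, and the last two have one head each. The network computes no local coordinates, partition of unity or quotient. The proof also makes all depths constant and removes a factor $d^2$ from the error bound.

## 1 Introduction

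The test loss of a transformer often decays as a power of the data size and of the model size [9]. Sharma and Kaplan [14] related the exponent to the intrinsic dimension of the data. Havrilla and Liao [6] made this relation a theorem for the regression of a $\beta$-Hölder function $f$ on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$.

Their proof is long because it adapts a construction designed for feed-forward networks. It localizes $f$ twice, first to charts and then to grid cells. Separate subnetworks compute projections, chart indicators and $d$-fold products, and five auxiliary lemmas are used to build and combine them. This paper replaces that construction by one formula.

**Statistical Theory:** Given i.i.d. samples $x_1,\dots,x_n$ from a distribution $\mu$ on $\mathcal M$, let
$$
\hat T_n\in\operatorname*{arg\,min}_{T\in\mathcal T}\ \frac1n\sum_{i=1}^n\big(T(x_i)-f(x_i)\big)^2. \tag{1}
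$$
Theorem 1 gives a class $\mathcal T$ of three-block transformers for which the expected squared error of $\hat T_n$ is $O(Dn^{-2\beta/(2\beta+d)}\log n)$.

**Approximation Theory:** Theorem 2 shows that three blocks with $O(\epsilon^{-d/\beta})$ heads and tokens reach uniform accuracy $\epsilon$. To see the idea, suppose $|f|\le R$ and take a fine net $\{c_j\}$ of $\mathcal M$. For suitable $\lambda$, the largest of the numbers
$$
z_j=R+f(c_j)-\lambda\|x-c_j\|^2
$$
is close to $R+f(x)$. If $\sigma$ denotes the ReLU, then
$$
\max_j z_j>y\quad\Longleftrightarrow\quad\sum_j\sigma(z_j-y)>0 .
$$
The sum on the right is an attention head, with $z_j$ supplied by the key and $y$ by the position of the query. One head therefore tests a whole grid of thresholds, and a second head adds up the answers.

Our contributions are the following.

- An exact three-block construction, in which the required bound $|T|\le R$ holds automatically on all of $\mathbb R^D$.
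- A one-paragraph covering number estimate, which tracks sizes and Lipschitz constants in a single norm.
- Complete proofs of both theorems of [6]. The only imported results are three standard inequalities about the reach, stated in Appendix C.

Section 2 states the results, Section 3 derives the scaling exponents, Section 4 compares earlier proofs, and Section 5 concludes. Appendices A and B prove the approximation and generalization theorems, and Appendix C supplies the net.

## 2 Transformer Generalization and Approximation Theory

We write $\|\cdot\|$ for the Euclidean norm, $x^i$ for the coordinates of $x$, and $e_i$ for the standard basis vectors.

### 2.1 Transformer Neural Networks

The architecture is that of [6], with the fixed embedding used in the proofs there.

**Definition 1 (Transformer).** An input $x\in\mathbb R^D$ is embedded as $l\ge D$ tokens of dimension $d_{embd}=5$:
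$$
h_t=(x^t,\ 0,\ \mathcal I_t,\ 1),\qquad \mathcal I_t=(\cos t\Delta,\ \sin t\Delta),\qquad \Delta=\frac{\pi}{2l},\qquad 1\le t\le l,
$$
where $x^t=0$ for $t>D$. Each of $L_T$ blocks then performs two successive updates on all tokens:
$$
h_t\leftarrow h_t+\sum_{i=1}^m W_i\sum_{j=1}^l\sigma\big(\langle Q_ih_t,K_ih_j\rangle\big)V_ih_j,
\qquad\quad h_t\leftarrow h_t+\mathrm{FFN}(h_t).
$$
Every block has its own matrices $Q_i,K_i,V_i,W_i\in\mathbb R^{5\times5}$ and its own ReLU network $\mathrm{FFN}$, with $L_{\rm FFN}$ affine layers and width $w_{\rm FFN}$. The output $T(x)$ is the final value of $h_l^1$.

Our proofs apply whether the output matrices $W_i$ are trained or fixed to the identity.

**Definition 2 (Network class).** The class $\mathcal T(L_T,L_{\rm FFN},w_{\rm FFN},l,d_{embd},m,R,\kappa)$ consists of the transformers of these sizes whose weights lie in $[-\kappa,\kappa]$ and which satisfy $|T|\le R$ on $\mathbb R^D$.

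### 2.2 Assumptions

**Assumption 1 (Manifold).** $\mathcal M\subset[-M,M]^D$ is a compact, isometrically embedded Riemannian manifold of dimension $d\ge1$ and reach $\tau>0$.

As in [6], the *number of charts* $C_{\mathcal M}$ is the size of a cover of $\mathcal M$ by Euclidean balls of radius at most $\tau/4$ centered on $\mathcal M$.

**Assumption 2 (Target function).** For some $0<\beta\le1$ and $H_f,R>0$, the function $f:\mathcal M\to[-R,R]$ satisfies $|f(x)-f(y)|\le H_f\,d_{\mathcal M}(x,y)^\beta$, where $d_{\mathcal M}$ is the geodesic distance.

This includes functions that are Hölder for the Euclidean distance. Other conventions are covered at the end of Appendix C.

Both theorems use one family of classes, indexed by a resolution $s\ge1$. Put
$$
\Lambda=\max\{2R,\ H_f(\pi\tau)^\beta\},\qquad C_0=2R+\frac1\Lambda+\frac{\Lambda(1+M)^2}{4\tau^2},\qquad N=\lfloor C_{\mathcal M}s^d\rfloor .
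$$
Let $\mathcal T_s$ be the class with output bound $R$ and
$$
\begin{gathered}
L_T=3,\qquad L_{\rm FFN}=2,\qquad w_{\rm FFN}=d_{embd}=5,\\
l=N+D,\qquad m=DN+2,\qquad \kappa=2l^2+C_0s^{2-\beta}.
\end{gathered}\tag{2}
$$

### 2.3 Transformer Generalization Theory

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mu$ be any distribution on $\mathcal M$. Take $s=n^{1/(2\beta+d)}$, so that (2) gives*
$$
l,\,m=O\big(n^{\frac d{2\beta+d}}\big),\qquad \kappa=O\big(n^{\frac{2d}{2\beta+d}}\big).
$$
*Then the empirical risk minimizer (1) over $\mathcal T_s$ satisfies*
$$
\mathbb E\int_{\mathcal M}(\hat T_n-f)^2\,d\mu\ \le\ C\,C_{\mathcal M}\,D\,n^{-\frac{2\beta}{2\beta+d}}\log(2n),
$$
*where $C$ depends only on $M,\tau,R,H_f,\beta$.*

A minimizer exists because the admissible weights form a compact set, and any measurable choice may be used.

This implies Theorem 1 of [6]. That theorem allows $L_T=O(\log d)$ and $L_{\rm FFN}=O(\log n)$, together with extra factors $d,d,d^2$ in $l,m,\kappa$. Its size constants, like ours, depend on $C_{\mathcal M}$ and $D$. Its conclusion is $\tilde O(Dd^2n^{-2\beta/(2\beta+d)})$, where $\tilde O$ hides logarithms and a factor linear in $C_{\mathcal M}$. The remark in Appendix B.1 shows that our proof covers deeper classes as well.

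### 2.4 Transformer Approximation Theory

**Theorem 2.** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. Take $s=\max\{1,(5\Lambda/\epsilon)^{1/\beta}\}$, so that (2) gives*
$$
l,\,m=O\big(\epsilon^{-d/\beta}\big),\qquad\kappa=O\big(\epsilon^{-2d/\beta}\big).
$$
*For every $f$ satisfying Assumption 2, some $T\in\mathcal T_s$ has $\|T-f\|_{L^\infty(\mathcal M)}\le\epsilon$.*

This implies Theorem 2 of [6], again with constant depths. The implied constants are explicit in (2). They involve $R$, which enters the construction of [6] too, through the Hölder constants of the localized pieces of $f$.

We now write down the approximant. Let $\rho(x,y)=\|x-y\|/(2\tau)$. Lemma 5 in Appendix C provides points $c_1,\dots,c_N\in\mathcal M$ such that
$$
\min_{j\le N}\rho(x,c_j)\le\frac1s\qquad\text{and}\qquad|f(x)-f(y)|\le\Lambda\rho(x,y)^\beta\qquad\text{for all }x,y\in\mathcal M. \tag{3}
$$
No other geometric information is needed. Set $\eta=\Lambda s^{-\beta}$ and $\lambda=\eta s^2/(4\tau^2)$. Define paraboloids and thresholds by
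$$
z_j(x)=\begin{cases}R+f(c_j)-\lambda\|x-c_j\|^2,&1\le j\le N,\\ -\lambda\|x\|^2,&N<j\le l,\end{cases}
\qquad\quad y_t=2R\sin t\Delta .
$$
The indices $j>N$ are padding. The thresholds $0=y_0<y_1<\dots<y_l=2R$ are chosen so that the positional encoding already contains them. The approximant is
$$
g(x)=-R+\sum_{t=1}^l(y_t-y_{t-1})\min\{1,v_t(x)\},\qquad v_t(x)=\frac1\eta\sum_{j=1}^l\sigma\big(z_j(x)-y_t\big). \tag{4}
$$

**Lemma 1.** *We have $|g|\le R$ on $\mathbb R^D$ and $|g-f|\le5\eta$ on $\mathcal M$.*

**Lemma 2.** *The function $g$ belongs to $\mathcal T_s$.*

Both lemmas are proved in Appendix A. Theorem 2 follows, since its choice of $s$ makes $5\eta\le\epsilon$.

## 3 Predicting Scaling Laws

A network in $\mathcal T_s$ has $P=3(100m+60)\asymp s^d$ trainable weights. Lemmas 1 and 2 therefore bound the squared approximation error by $O(P^{-2\beta/d})$. This gives the model scaling exponent $\alpha_N=2\beta/d$ of [6], and Theorem 1 gives the data scaling exponent $\alpha_D=2\beta/(2\beta+d)$. We refer to [6] for experiments comparing these exponents with those of language models.

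## 4 Related Work

The theorems, the architecture and the token layout are due to Havrilla and Liao [6]. So is the idea of isolating a pair of tokens by their sinusoidal positions. Identity (6) below is an elementary version of their Interaction Lemma, in which the score does not depend on the data. Shen, Havrilla, Lai, Cloninger and Liao [15] treat the same architecture with inputs near a manifold. They realize a partition of unity through a library of arithmetic subnetworks, including approximate division, and need $O(d+\log\log\epsilon^{-1})$ blocks.

The closest work, and the simplest earlier construction we know, is that of Shi and Liao [16]. They already avoid charts by using a net, assign one token to each center, and expand $\|x-c_j\|^2$ to obtain affine scores. Their network has two blocks, token dimension $D+4$ and *softmax* attention. The softmax denominator normalizes their partition of unity, so the argument does not give the ReLU theorem. Softmax also selects tokens only approximately, so their proof must propagate selection errors and restore the positional encoding. Formula (4) needs no normalization and is computed exactly, so none of these steps arises here. General transfer principles from feed-forward networks [3, 7] let the depth or the feed-forward width grow with the size of the simulated network, which the theorems of [6] do not permit.

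Several ingredients are classical. Recovering a function as an upper envelope goes back to McShane [11], and the quadratic penalty to Moreau [12]. Beck, Jentzen and Kuckuck [1] use an envelope over a finite net for feed-forward networks, and Liu, Hu, Song and Liu [10] relate softmax attention to max-affine partitions. The outer sum in (4) discretizes the layer-cake formula. Appendix B follows the usual route of discretizing the weights and applying an exponential moment bound [5, 13]. The step we have not seen elsewhere is the evaluation of the envelope by two ReLU heads, with positions serving as thresholds.

## 5 Conclusion

**Conclusion.** The approximation and generalization theorems of [6] follow from formula (4). One block computes the paraboloids, one compares them with the thresholds, and one sums.

**Limitations.** As in [6], the results concern $\beta\le1$, noiseless labels, ReLU attention and exact empirical risk minimization. They do not describe the networks found by gradient descent.

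## Appendix A. Proof of Transformer Approximation Theory

### A.1 Proof of Lemma 1

The sum over $t$ in (4) lies between $0$ and $y_l-y_0=2R$. Hence $|g|\le R$ everywhere.

Fix $x\in\mathcal M$ and write $F=R+f(x)\in[0,2R]$.

**Step 1: Locate the maximum.** For $j\le N$ put $u_j=s\rho(x,c_j)$. Then $\lambda\|x-c_j\|^2=\eta u_j^2$, and (3) gives $|f(c_j)-f(x)|\le\eta u_j^\beta$. Thus
$$
F-\eta(u_j^\beta+u_j^2)\ \le\ z_j\ \le\ F+\eta(u_j^\beta-u_j^2).
$$
Some $u_j$ is at most $1$, and $u^\beta-u^2\le1$ for all $u\ge0$. Since $z_j\le0$ for $j>N$, we conclude that
$$
F-2\eta\le\max_{j\le l}z_j\le F+\eta .
$$

**Step 2: Count the thresholds.** By Step 1, $v_t=0$ when $y_t\ge F+\eta$, and $v_t\ge1$ when $y_t\le F-3\eta$. Since $l\ge s$ and $\Lambda\ge2R$, consecutive thresholds differ by at most $\pi R/l\le2\eta$.

The increments $y_t-y_{t-1}$ with $y_t<F+\eta$ telescope to at most $F+\eta$. Those with $y_t\le F-3\eta$ telescope to at least $F-5\eta$. This remains true if there are none, because then $F-3\eta<y_1\le2\eta$. Therefore $F-5\eta\le g(x)+R\le F+\eta$. ∎

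### A.2 Proof of Lemma 2

We take every $W_i$ to be the identity, and we only ever modify the first two coordinates of a token. Since $h^5=1$, the matrices defined by $Qh=(\langle p,h\rangle,h^5,0,0,0)$ and $Kh=(h^5,\langle q,h\rangle,0,0,0)$ give a head that adds
$$
\sum_{j=1}^l\sigma\big(\langle p,h_t\rangle+\langle q,h_j\rangle\big)\,Vh_j \tag{5}
$$
to token $t$. So we may specify a head by a *score* that is affine in $(h_t,h_j)$ and a *value* that is affine in $h_j$. Its weights are their coefficients, along with zeros and ones. Unused heads and neurons receive zero weights.

**Step 1: Compute the paraboloids.** For distinct positions $t$ and $a$, concavity of the sine gives
$$
1-\langle\mathcal I_t,\mathcal I_a\rangle\ge1-\cos\Delta=2\sin^2\frac{\pi}{4l}\ge\frac1{l^2}.
$$
Consequently
$$
\sigma\Big(1-l^2\big(2-\langle\mathcal I_t,\mathcal I_a\rangle-\langle\mathcal I_j,\mathcal I_b\rangle\big)\Big)=\mathbf 1\{t=a,\ j=b\}. \tag{6}
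$$
For each $a\le N$ and $b\le D$, use a head with the score in (6) and the value
$$
\Big(2\lambda c_a^b\,h_j^1+\frac{R+f(c_a)-\lambda\|c_a\|^2}{D}\Big)e_2 .
$$
Together these heads add $R+f(c_a)-\lambda\|c_a\|^2+2\lambda\langle c_a,x\rangle$ to the second coordinate of each token $a\le N$.

Use two more heads, with scores $\pm h_j^1$ and values $\mp\lambda h_j^1e_2$. They add
$$
-\lambda\sum_j\big(\sigma(x^j)-\sigma(-x^j)\big)x^j=-\lambda\|x\|^2
$$
to the second coordinate of every token. After these $DN+2$ heads, token $t$ begins with $(x^t,z_t)$. The feed-forward update with $\mathrm{FFN}(h)=(\sigma(-h^1)-\sigma(h^1))e_1$ changes this to $(0,z_t)$.

**Step 2: Compare with the thresholds.** Use one head, with score $h_j^2-2Rh_t^4=z_j-y_t$ and value $\eta^{-1}e_1$. Token $t$ now begins with $(v_t,z_t)$. Since $v_t\ge0$, the update with
$$
\mathrm{FFN}(h)=\big(-R-\sigma(h^1)\big)e_1+\big(\sigma(h^1)-\sigma(h^1-1)-\sigma(h^2)+\sigma(-h^2)\big)e_2
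$$
changes this to $(-R,\min\{1,v_t\})$. This network has four hidden neurons.

**Step 3: Sum.** Use one head, with value $h_j^2e_1$ and score
$$
2R\big(h_j^3\sin\Delta+h_j^4(1-\cos\Delta)\big)=y_j-y_{j-1}>0,
$$
and set $\mathrm{FFN}=0$. The first coordinate of every token becomes $g(x)$.

Every weight above is bounded in absolute value by one of $2l^2$, $\eta^{-1}$ and $2R+\lambda(1+M)^2$. All three are at most $\kappa$, because $\lambda=\Lambda s^{2-\beta}/(4\tau^2)$ and $\eta^{-1}\le s^{2-\beta}/\Lambda$. Lemma 1 gives the output bound, so $g\in\mathcal T_s$. ∎

## Appendix B. Proof of Transformer Generalization Theory

Let $\mathcal T$ be any class as in Definition 2, with $P$ weights. Write $\mathcal N(\delta)$ for the smallest size of a subset of $\mathcal T$ that approximates every member to within $\delta$ in $L^\infty(\mathcal M)$.

**Lemma 3.** *For every $\delta>0$, the minimizer (1) satisfies*
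$$
\mathbb E\int_{\mathcal M}(\hat T_n-f)^2d\mu\le2\inf_{T\in\mathcal T}\|T-f\|_{L^\infty(\mathcal M)}^2+\frac{8R^2\log\mathcal N(\delta)}n+12R\delta .
$$

**Lemma 4.** *Let $\Gamma=1+\max\{5,m,l,w_{\rm FFN},\kappa,M\}$ and $G=\Gamma^{(2L_{\rm FFN}+14)3^{L_T}}$. Then $\mathcal N(\delta)\le\lceil2\kappa G/\delta\rceil^P$.*

### B.1 Proof of Theorem 1

Below, $C$ denotes constants depending only on $M,\tau,R,H_f,\beta$. The squared error never exceeds $4R^2$, so we may assume $C_{\mathcal M}D\le n$. Then (2) gives $\Gamma\le Cn^4$ and $P\le C\,C_{\mathcal M}Ds^d$. Since $L_T=3$ and $L_{\rm FFN}=2$, Lemma 4 yields
$$
\log\mathcal N(1/n)\le C\,C_{\mathcal M}Ds^d\log(2n).
$$
By Lemmas 1, 2 and 3,
$$
\mathbb E\int_{\mathcal M}(\hat T_n-f)^2d\mu\le50\Lambda^2s^{-2\beta}+C\,C_{\mathcal M}D\,\frac{s^d}{n}\log(2n).
$$
Finally, $s^{-2\beta}=s^d/n=n^{-2\beta/(2\beta+d)}$. ∎

**Remark (Larger classes).** Appendix A remains valid if $L_T,L_{\rm FFN},w_{\rm FFN},l,m$ exceed their values in (2), provided $\kappa\ge2l^2+C_0s^{2-\beta}$. Extra blocks receive zero weights, and extra hidden layers are identities because $\sigma\circ\sigma=\sigma$. Lemmas 3 and 4 apply unchanged. For example, take $3\le L_T\le3+\log_2d$ and $L_{\rm FFN}=O(\log n)$, and multiply $l$ and $\kappa$ by $d$ and $d^2$. Since $3^{L_T}\le27d^2$, the bound becomes $\tilde O(C_{\mathcal M}Dd^2n^{-2\beta/(2\beta+d)})$.

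### B.2 Proof of Lemma 3

Write $\mathcal E(T)=\int(T-f)^2d\mu$, and let $\mathcal E_n(T)$ be the empirical risk in (1). For fixed $T$, the variable $U=(T(x_1)-f(x_1))^2/(4R^2)$ lies in $[0,1]$. On this interval $e^{-u}\le1-u/2$, so $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. By independence,
$$
\mathbb E\,e^{Z_T}\le1,\qquad\text{where}\quad Z_T=\frac n{8R^2}\big(\mathcal E(T)-2\mathcal E_n(T)\big).
$$
As $T$ ranges over a smallest $\delta$-cover, Jensen's inequality gives
$$
\mathbb E\max_TZ_T\le\log\sum_T\mathbb Ee^{Z_T}\le\log\mathcal N(\delta).
$$
Replacing $\hat T_n$ by a nearest member of the cover changes each of $\mathcal E$ and $\mathcal E_n$ by at most $4R\delta$. Hence
$$
\mathbb E\big[\mathcal E(\hat T_n)-2\mathcal E_n(\hat T_n)\big]\le\frac{8R^2\log\mathcal N(\delta)}n+12R\delta .
$$
The lemma follows because $\mathcal E_n(\hat T_n)\le\mathcal E_n(T)\le\|T-f\|^2_{L^\infty(\mathcal M)}$ for every $T\in\mathcal T$. ∎

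### B.3 Proof of Lemma 4

Fix $x\in\mathcal M$, and regard each number computed by the network as a function of the weights $\theta\in[-\kappa,\kappa]^P$. For such a function put
$$
\|u\|_*=\sup|u|+\operatorname{Lip}(u),
$$
where the Lipschitz constant refers to $\|\theta-\theta'\|_\infty$. This norm satisfies $\|uv\|_*\le\|u\|_*\|v\|_*$ and $\|\sigma(u)\|_*\le\|u\|_*$. Each weight and each initial token entry has norm at most $\Gamma$.

Suppose the entries entering a block have norm at most $S\ge1$. Every sum in the network has at most $\Gamma$ terms. So the entries of $Qh,Kh,Vh$ have norm at most $\Gamma^2S$, scores at most $\Gamma^5S^2$, and head outputs at most $\Gamma^8S^3$. Applying the $W_i$, summing over heads and adding the residual gives at most $\Gamma^{12}S^3$. Each feed-forward layer costs a factor $\Gamma^2$, and the second residual costs a factor $\Gamma$. The block thus replaces $S$ by $S'=\Gamma^aS^3$, where $a=2L_{\rm FFN}+13$. Since $\Gamma^aS'\le(\Gamma^aS)^3$, induction from $S=\Gamma$ gives $\|T_\theta(x)\|_*\le G$.

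Now cut $[-\kappa,\kappa]^P$ into $\lceil2\kappa G/\delta\rceil^P$ cubes of side at most $\delta/G$. From each cube that contains the weights of a member of $\mathcal T$, choose one such member. The chosen networks form a $\delta$-cover. ∎

The factor $3^{L_T}$ appears because attention is cubic in its input. The covering bound stated in [6, Lemma 2] lacks this factor, but its proof bounds the attention output linearly in the input. With three blocks the factor is a constant.

## Appendix C. Other Lemmas

We use three published inequalities for points $x,y$ of a compact submanifold of reach $\tau$. The first is [4, Theorem 4.18]. The other two are the tangent variation and metric distortion bounds of [2]. Here $\angle$ is the largest principal angle.
$$
\operatorname{dist}(y-x,\,T_x\mathcal M)\le\frac{\|y-x\|^2}{2\tau}, \tag{7}
$$
$$
\sin\frac{\angle(T_x\mathcal M,T_y\mathcal M)}2\le\frac{\|y-x\|}{2\tau}, \tag{8}
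$$
$$
d_{\mathcal M}(x,y)\le2\tau\arcsin\frac{\|y-x\|}{2\tau}\qquad\text{if }\|y-x\|<2\tau. \tag{9}
$$

**Lemma 5.** *Under Assumptions 1 and 2, for every $s\ge1$ there are points $c_1,\dots,c_N\in\mathcal M$, not necessarily distinct, for which (3) holds.*

*Proof.* If $\rho(x,y)<1$, then (9) gives $d_{\mathcal M}(x,y)\le\pi\tau\rho(x,y)$. If $\rho(x,y)\ge1$, then $|f(x)-f(y)|\le2R\le\Lambda$. In both cases the Hölder bound in (3) follows.

For the net, it suffices to show that a subset of $\mathcal M$ with pairwise distances greater than $2\tau/s$ has at most $s^d$ points in any ball of radius $\tau/4$ centered at a point $c\in\mathcal M$. A maximal such subset then has at most $N$ points and is the required net. For $s<2$ the ball contains at most one of the points, so let $s\ge2$.

Take $x,y\in\mathcal M$ in the ball. By (8), $\sin\angle(T_x\mathcal M,T_c\mathcal M)\le1/4$. Split $y-x$ into its normal and tangential parts at $x$. Then (7) gives
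$$
\operatorname{dist}(y-x,\,T_c\mathcal M)\le\frac{\|y-x\|^2}{2\tau}+\frac{\|y-x\|}4\le\frac{\|y-x\|}2 .
$$
Orthogonal projection onto $T_c\mathcal M$ therefore shrinks these distances by a factor of at most $2$. The separated points project to points more than $\tau/s$ apart in a $d$-dimensional ball of radius $\tau/4$. Comparing the volumes of the disjoint balls of radius $\tau/(2s)$ around them bounds their number by $(1+s/2)^d\le s^d$. ∎

**Remark (Conventions).** If Hölder continuity is instead defined in the projection charts of [6], then (3) holds with a different $\Lambda\ge2R$. Indeed, the charts are $1$-Lipschitz, points closer than a Lebesgue number of the atlas share a chart, and $|f|\le R$ handles all other pairs.

Following the usual convention [8], manifolds here have no boundary. A compact manifold with boundary is a finite union of Lipschitz images of $[0,1]^d$, so the net still exists after enlarging $C_{\mathcal M}$. Inequality (9) holds for every closed set of reach $\tau$, so the rest of the proof is unchanged in that case.
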